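# Limits of Dithering in Gaussian Scale Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teuber, Steidl, Gwosdek, Schmaltz and Weickert rate a halftone by the error that remains after Gaussian blurring, plotted against the standard deviation $\sigma$. We study how fast this error can decay on the grid $\mathbb Z^2$, for any dithering method. Let $L\ge0$ be nondecreasing and $0<\delta<1/2$. We prove that every image with values in $[\delta,1-\delta]$ has a single halftone with error $\mathcal O(e^{-L(\sigma)})$ if and only if $\int_1^\infty L(\sigma)^2\sigma^{-3}\,d\sigma<\infty$. This holds for both the root mean square error and the maximum error. For constant images we prove a dichotomy. Either the maximum error is at least $e^{-A\sigma}$ for all large $\sigma$, with an absolute constant $A$, or the black pixels form a multiple tiling, the gray value is rational, and the maximum error is $\mathcal O(e^{-c\sigma^2})$. The exponent $A\sigma$ cannot be replaced by any fixed function of order $o(\sigma)$.

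## 1 Introduction

A halftone consists of black and white pixels which, seen from a distance, should resemble a given gray value image. Teuber et al. [19] compute halftones by minimizing a difference of convex functions. They model the viewing distance by a Gaussian of standard deviation $\sigma$ and compare methods by plotting the peak signal to noise ratio (PSNR) of the blurred halftone against $\sigma$. They also examine constant images, where one wants blue noise [20]: little energy at low frequencies, but no regular pattern. These experiments raise two questions. How far can the whole PSNR curve of one halftone be raised? And how small can the error for a constant image become before the pattern is forced to be regular?

The best error estimates come from sigma-delta quantization, the one-dimensional form of error diffusion [7]. For bandlimited signals, Daubechies and DeVore [5] obtained every polynomial order, and Güntürk [9] obtained exponential accuracy, see also [6]. Applied row by row, the exponentially accurate schemes give an error $\exp(-c\sigma^{2/3})$ at a prescribed $\sigma$. For one-sided exponential averages, a single sequence serving all scales was constructed in [10]. The estimates for the two-dimensional schemes in [13, 14] are of polynomial order. The lower bounds in [4, 15] count signals, and therefore say nothing about a particular one such as a constant.

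Regularity forced by the spectrum has been studied separately. Borichev, Sodin and Weiss [1] showed that a finitely valued stationary process on $\mathbb Z$ is periodic if its spectral measure has a sufficiently deep zero. Lachièze-Rey [17] obtained periodicity in higher dimensions under assumptions on the support of the spectrum. On $\mathbb Z^2$, however, even a spectral gap around the origin does not force double periodicity, see Section 5.

In this paper, we answer both questions asymptotically in $\sigma$, the second one for the maximum error.

- Theorem 3.1 characterizes the curves attainable for all images whose values stay away from black and white. For example, a PSNR of $\sigma/(\log\sigma)^\beta$ at all large scales is attainable for all such images exactly if $\beta>1/2$.
- Theorem 4.1 shows that a halftone of a constant image whose maximum error drops below $e^{-A\sigma}$ at arbitrarily large scales must be a multiple tiling. In particular, for an irrational gray value every halftone has maximum error at least $e^{-A\sigma}$ for all large $\sigma$.

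The main tool for the second result is a bivariate estimate in the spirit of Borwein, Erdélyi and Kós [2]. A related estimate in [16] loses the logarithm of the array size in the exponent. Ours has no such loss and is uniform over all translation-invariant orders of the pixels. We need both features.

Section 2 fixes the notation. Arbitrary images are treated in Section 3 and constant images in Section 4. Section 5 contains examples, and Section 6 lists what remains open.

## 2 General Problem

An *image* is a weight distribution $w:\mathbb Z^2\to[0,1]$ and a *halftone* is a function $b:\mathbb Z^2\to\{0,1\}$, where $1$ means black. Bounded real functions on $\mathbb Z^2$ are called *arrays*, and summable functions are called *masks*. The unit mask is $\mathbf 1_0$. For $\sigma\ge1$ let
$$g_\sigma(x):=(2\pi\sigma^2)^{-1}e^{-|x|^2/(2\sigma^2)},\qquad x\in\mathbb Z^2 .$$
With $G_n:=\{-n,\dots,n\}^2$ we define
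$$\mathrm{MAX}(\sigma):=\|g_\sigma*(b-w)\|_\infty,\qquad 
\mathrm{RMS}(\sigma)^2:=\limsup_{n\to\infty}\frac1{|G_n|}\sum_{x\in G_n}|g_\sigma*(b-w)(x)|^2 .$$
Then $\mathrm{RMS}\le\mathrm{MAX}$, and the PSNR equals $-20\log_{10}\mathrm{RMS}(\sigma)$.

An *order* is a translation-invariant total order $\prec$ on $\mathbb Z^2$. In the *scan line order*, $x\succ0$ means that $x_2>0$, or that $x_2=0$ and $x_1>0$. The letters $C,c$ denote positive constants which may change from line to line.

We write $\hat f(\xi):=\sum_x f(x)e^{-i\langle\xi,x\rangle}$ for $\xi\in\mathbb T^2=[-\pi,\pi]^2$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\|f\|_1\le C\|\hat f\|_{C^2}. \tag{1}$$
The same argument, applied to the tails, shows that a set of masks with bounded $\|\hat f\|_{C^2}$ is relatively compact in $\ell^1$. By Poisson summation, $\hat g_\sigma(\xi)=\sum_{j\in\mathbb Z^2}e^{-\sigma^2|\xi+2\pi j|^2/2}$. Hence, on $\mathbb T^2$,
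$$\hat g_\sigma(\xi)\ge e^{-\sigma^2|\xi|^2/2},\qquad |\partial^\beta\hat g_\sigma(\xi)|\le C\sigma^{|\beta|}e^{-\sigma^2|\xi|^2/4},\quad |\beta|\le2. \tag{2}$$

**Remark 2.1.**

i) **Infinite grid.** We work on $\mathbb Z^2$ so that $\sigma$ can grow without boundary effects. Consequences for finite frames are given in Section 5.

ii) **Range of the weights.** Fast decay requires some restriction on $w$. For $w=\frac12\mathbf 1_0$, every halftone has $\mathrm{MAX}(\sigma)\ge\frac12g_\sigma(0)$. To see this, evaluate the error at a black pixel, or at $0$ if there is none.

## 3 Arbitrary Images

**Theorem 3.1. (Integral test)**
*Let $L:[1,\infty)\to[0,\infty)$ be nondecreasing and*
$$I(L):=\int_1^\infty\frac{L(\sigma)^2}{\sigma^3}\,d\sigma .$$

i) *Let $I(L)<\infty$ and $0<\delta<1/2$. Then there is $C=C(L,\delta)$ such that every image with values in $[\delta,1-\delta]$ has a halftone with $\mathrm{MAX}(\sigma)\le Ce^{-L(\sigma)}$ for all $\sigma\ge1$.*

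ii) *Let $I(L)=\infty$, and let the weights $w(x)$ be independent and uniformly distributed on an interval $J\subset[0,1]$ of positive length. Then, almost surely, no halftone satisfies $\mathrm{RMS}(\sigma)=\mathcal O(e^{-L(\sigma)})$.*

### 3.1 Error Diffusion for All Scales

We start from one of Güntürk's sparse masks [9] and multiply its Fourier series by an outer function for the scan line order, in the sense of Helson and Lowdenslager [11]. The factor is designed so that the $\ell^1$ norm hardly changes.

**Proposition 3.2. (One mask for all scales)**
*Under the assumptions of Theorem 3.1 i) there is a real mask $h$, supported on $\{x\succ0\}$ in the scan line order, such that $H:=\mathbf 1_0-h$ satisfies*
$$\|h\|_1\le1+2\delta,\qquad \|g_\sigma*H\|_1\le C(L,\delta)\,e^{-L(\sigma)}\quad\text{for all }\sigma\ge1 .$$

**Proof:** *Step 1: A mask of order six.* For an integer $N\ge2$ let $n_j:=N^{j-1}$ and
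$$d_j:=\prod_{l\ne j}\frac{n_l}{n_l-n_j},\qquad j,l\in\{1,\dots,6\}.$$
By Lagrange interpolation, $\sum_jd_jp(n_j)=p(0)$ for all polynomials $p$ of degree at most five. Thus
$$\hat H_*(\xi):=1-\sum_{j=1}^6d_je^{-in_j\xi_1}$$
has a zero of order at least six at $\xi_1=0$. As $N\to\infty$ we have $d_1\to1$ and $d_j\to0$ for $j>1$. We fix $N$ with $\sum_j|d_j|\le1+\delta$.

*Step 2: One scale.* For $0<r\le1$ let
$$K_r(t):=\frac{1+e^{-r-it}}{1-e^{-r-it}}=1+2\sum_{n\ge1}e^{-rn}e^{-int}.$$
Its real part is a Poisson kernel. It is positive, and at least $1/(8r)$ for $|t|\le r$. Moreover, $|K_r^{(m)}(t)|\le C(r+|t|)^{-1-m}$ for $|t|\le\pi$ and $m\le2$.

Fix a smooth even function $0\le\chi\le1$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set
$$\Psi_r(\xi):=K_r(\xi_1)+\chi(\xi_1/r)\,\big(\operatorname{Re}K_r(\xi_1)\big)\big(K_r(\xi_2)-1\big).$$
This is the Fourier series of a real mask supported on $\{x\succeq0\}$ with value $1$ at the origin. Abbreviating $\chi=\chi(\xi_1/r)$, we have
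$$\operatorname{Re}\Psi_r=\operatorname{Re}K_r(\xi_1)\,\big(1-\chi+\chi\operatorname{Re}K_r(\xi_2)\big).$$
The second term of $\Psi_r$ vanishes unless $|\xi_1|\le2r$. Therefore, for $|\beta|\le2$,
$$\operatorname{Re}\Psi_r\ge0,\qquad \operatorname{Re}\Psi_r(\xi)\ge\frac1{64r^2}\ \text{ if }|\xi|\le r,\qquad |\partial^\beta\Psi_r(\xi)|\le C|\xi_1|^{-2-|\beta|}. \tag{3}$$

*Step 3: All scales.* For $k\ge1$ put
$$\lambda_k:=L(2^{k+1})+2k,\qquad r_k:=2^{1-k}\sqrt{\lambda_k},\qquad \varepsilon_k:=64\lambda_kr_k^2=256\,\lambda_k^24^{-k}.$$
Since $I(L)<\infty$, we have $\sum_k\varepsilon_k<\infty$ and $r_k\to0$. Let $k_0$ be so large that $r_k\le1$ for $k\ge k_0$ and $\sum_{k\ge k_0}\varepsilon_k\le1$. For $m\ge k_0$ define
$$\varepsilon:=\sum_{k=k_0}^m\varepsilon_k,\qquad\Psi:=\sum_{k=k_0}^m\varepsilon_k\Psi_{r_k},\qquad \hat H_m:=\hat H_*\,e^{\varepsilon-\Psi}.$$
The real masks supported on $\{x\succeq0\}$ form a Banach algebra under convolution, and evaluation at $0$ is multiplicative on it. So $H_m$ belongs to this algebra and $H_m(0)=1$.

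By (3), a derivative of $e^{-\Psi}$ of order $j\in\{1,2\}$ is bounded by $C\varepsilon|\xi_1|^{-3j}e^{-\operatorname{Re}\Psi}$, and $|e^{\varepsilon-\Psi}-1|\le C\varepsilon|\xi_1|^{-2}$. The zero of $\hat H_*$ absorbs these singularities. With $C$ depending only on $\delta$, we get
$$\|\hat H_m-\hat H_*\|_{C^2}\le C\varepsilon,\qquad|\partial^\beta\hat H_m|\le Ce^{-\operatorname{Re}\Psi},\quad|\beta|\le2. \tag{4}$$
After enlarging $k_0$, (1) gives $\|H_m-H_*\|_1\le\delta$ for all $m$.

Let $2^k\le\sigma\le2^{k+1}$ with $k_0\le k\le m$. For $|\xi|\le r_k$ we have $\operatorname{Re}\Psi\ge\lambda_k$. For $|\xi|\ge r_k$ we have $\sigma^2|\xi|^2/4\ge\lambda_k$. Hence (1), (2) and (4) yield
$$\|g_\sigma*H_m\|_1\le C\sigma^2e^{-\lambda_k}\le Ce^{-L(\sigma)}.$$
By (4), a subsequence of $(H_m)$ converges in $\ell^1$. Its limit $H$ has the required properties, where the range $\sigma\le2^{k_0}$ is covered by increasing $C$. $\square$

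We use $h$ in the usual greedy rule, with the stability argument of [9].

**Algorithm (Error diffusion on $G_n$)**

Initialization: $v:=0$ on $\mathbb Z^2$.

For $x\in G_n$ in scan line order compute
$$a:=w(x)+(h*v)(x),\qquad b(x):=\begin{cases}1&a\ge1/2,\\0&a<1/2,\end{cases}\qquad v(x):=a-b(x).$$

**Proof of Theorem 3.1 i):** If $|v|\le1/2$ before a step, then $|h*v|\le1/2+\delta$. Thus $a\in[-1/2,3/2]$ and $|v(x)|\le1/2$. At the end, $\|v\|_\infty\le1/2$ and $w-b=H*v$ on $G_n$. Along a subsequence of $n\to\infty$, both $b$ and $v$ converge pointwise. In the limit the identity holds on $\mathbb Z^2$, so $\mathrm{MAX}(\sigma)\le\frac12\|g_\sigma*H\|_1$. $\square$

### 3.2 Lower Bound

We use a volume argument in the tradition of [4, 15], but for many scales at once. The logarithmic integral which appears is familiar from noise shaping [8].

**Proof of Theorem 3.1 ii):** Let $a_k:=L(2^k)-k$ and
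$$W_m:=1+\sum_{k=0}^me^{2a_k}\hat g_{2^k}^{\,2},\qquad\Lambda_m:=\frac1{4\pi^2}\int_{\mathbb T^2}\log W_m\,d\xi .$$

*Step 1: $\Lambda_m\to\infty$.* Since $I(L)=\infty$, the sum of $a_k^24^{-k}$ over all $k$ with $a_k\ge1$ diverges. For each $j\ge0$ keep only the smallest $k$, if any, with $2^j\le a_k<2^{j+1}$. This loses at most a factor $16/3$, so the sum over the kept indices still diverges.

Let $W:=\lim_mW_m$. By (2), $\log W\ge a_k$ on $D_k:=\{\xi\in\mathbb T^2:|\xi|^2\le a_k4^{-k}\}$. If $a_k\ge4^k$ infinitely often, then $W=\infty$ on the unit disc. Otherwise $D_k$ has area $\pi a_k4^{-k}$ for all large kept $k$, and we integrate the inequality
$$\sum_{k\text{ kept}}a_k\mathbf 1_{D_k}\le4\log W .$$
In both cases $\int\log W=\infty$, and monotone convergence gives the claim.

*Step 2: Volume.* Fix $m$ and let $N:=|G_n|$. On $\mathbb R^{G_n}$ consider the quadratic form
$$Q_n(f):=\frac1{4\pi^2}\int_{\mathbb T^2}|\hat f|^2W_m\,d\xi .$$
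For an orthonormal eigenbasis $(f_j)$ we have $\sum_j|\hat f_j|^2=N$. Jensen's inequality, applied to each eigenvalue, gives $\det Q_n\ge e^{N\Lambda_m}$. So the ellipsoid $\{Q_n\le\theta N\}$ has volume at most $(2\pi e\,\theta e^{-\Lambda_m})^{N/2}$.

Choose $\theta:=|J|^2e^{\Lambda_m}/(32\pi e)$. There are $2^N$ halftones on $G_n$, and the density of $w|_{G_n}$ is at most $|J|^{-N}$. Hence the probability that some $b$ satisfies $Q_n((b-w)\mathbf 1_{G_n})\le\theta N$ is at most $2^{-N}$. By the Borel–Cantelli lemma, almost surely, for all $m$ and all $b$,
$$\frac{|J|^2e^{\Lambda_m}}{32\pi e}\le\limsup_{n\to\infty}\frac{Q_n((b-w)\mathbf 1_{G_n})}{|G_n|}\le1+\sum_{k=0}^me^{2a_k}\,\mathrm{RMS}(2^k)^2 .$$
In the last step the boundary of $G_n$ is negligible, because $g_\sigma$ is summable. If $\mathrm{RMS}(\sigma)=\mathcal O(e^{-L(\sigma)})$, the right-hand side is bounded in $m$. This contradicts Step 1. $\square$

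## 4 Constant Images

Now let $w\in[0,1]$ be constant. We call $b$ a *multiple tiling of density $w$* if there is a finitely supported mask $\tau\neq0$ with nonnegative integer values such that
$$\tau*b\equiv w\sum_x\tau(x). \tag{5}$$
In words, copies of the weighted tile $\tau$ placed at the black pixels cover every pixel equally often.

**Theorem 4.1. (Dichotomy for constant images)**
*There is an absolute constant $A$ such that, for every constant $w\in[0,1]$ and every halftone $b$, exactly one of the following holds:*

a) *$\mathrm{MAX}(\sigma)\ge e^{-A\sigma}$ for all sufficiently large $\sigma$.*

b) *$b$ is a multiple tiling of density $w$.*

*In case b), $w$ is rational and $\mathrm{MAX}(\sigma)=\mathcal O(e^{-c\sigma^2})$ for some $c=c(b)>0$.*

We first show that an array with a very small blur cannot have a first nonzero pixel in any order. Then we turn this into the identity (5).

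### 4.1 Arrays with a First Pixel

We use the two-constants theorem [18] in the following form. Let $F$ be holomorphic on $\{\operatorname{Re}\zeta>0\}$ and continuous on its closure, with $|F|\le B$. Suppose that $|F(i\eta)|\le Be^{-\lambda}$ on a finite union $E$ of intervals, where $\lambda\ge0$. Then
$$|F(\zeta)|\le Be^{-\lambda\mu(\zeta,E)},\qquad\mu(\zeta,E):=\frac1\pi\int_E\frac{\operatorname{Re}\zeta}{|\zeta-i\eta|^2}\,d\eta. \tag{6}$$
If $E$ is one interval, then $\mu\ge1/2$ on the half-disc with diameter $iE$.

Fix a Schwartz function $\psi\ge0$ on $\mathbb R$ with $\psi(0)=1$ whose Fourier transform is supported in $[-1,1]$. For orthonormal coordinates $(s,y)$ in the plane and $\sigma\ge4$, put
$$r:=\sigma^{-1/2},\qquad\omega(x):=\psi(rs(x))\,\psi(ry(x)).$$
Note that $\sum_x\omega(x)\le C\sigma$. In this subsection, $C$ and $c$ are absolute.

**Lemma 4.2. (Deblurring)**
*If $f$ is an array and $\operatorname{dist}(\xi,2\pi\mathbb Z^2)\le2r$, then*
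$$\Big|\sum_xf(x)\omega(x)e^{-i\langle\xi,x\rangle}\Big|\le Ce^{25\sigma}\|g_\sigma*f\|_\infty .$$

**Proof:** We may assume that $|\xi|\le2r$. By Poisson summation, the Fourier series of $\omega e^{-i\langle\xi,\cdot\rangle}$ is supported in the disc of radius $4r<\pi$ and has $C^2$ norm at most $C\sigma^2$. On this disc, (2) bounds $1/\hat g_\sigma$ and its derivatives up to order two by $C\sigma^2e^{24\sigma}$. By (1), we can write $\omega e^{-i\langle\xi,\cdot\rangle}=g_\sigma*q$ with $\|q\|_1\le Ce^{25\sigma}$. The sum in question equals $\sum_x(g_\sigma*f)(x)q(x)$. $\square$

The next lemma is a variant of the one-dimensional estimates in [2].

**Lemma 4.3. (Propagation of smallness)**
*Let $\Phi$ be holomorphic on $\{\operatorname{Re}\zeta>0\}$ with $|\Phi(\zeta)|\le1+1/\operatorname{Re}\zeta$. Let $0<\rho\le1$ and $M\ge0$, and suppose that $|\Phi(\zeta)|\le e^{-M/\rho}$ for $|\zeta-\rho|\le\rho/2$. Then $|\Phi(S)|\le8e^{-M/(8S)}$ for all real $S\ge3$.*

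**Proof:** For $\operatorname{Re}\zeta\ge0$, the function $\kappa:=\zeta/(1+\zeta)$ satisfies $|\kappa|\le\min(1,|\zeta|)$ and $\operatorname{Re}\kappa\ge|\kappa|^2$. Hence $\kappa^2\Phi(\rho+\zeta+\kappa)$ is bounded by $2$. It is bounded by $e^{-M/\rho}$ on $iE$, where $E:=[-\rho/4,\rho/4]$.

Choose $t\in[1,S]$ with $\rho+t+\kappa(t)=S$. Then $\kappa(t)\ge1/2$ and $\mu(t,E)=\frac2\pi\arctan\frac{\rho}{4t}\ge\frac\rho{8S}$. Now apply (6) at $t$. $\square$

**Theorem 4.4. (Estimate for the first pixel)**
*There is an absolute constant $A_0\ge54$ with the following property. If an array $f$ vanishes on $\{x\prec0\}$ for some order, then*
$$|f(0)|\le\tfrac12\max\big\{\|f\|_\infty,\ e^{A_0\sigma}\|g_\sigma*f\|_\infty\big\}\qquad\text{for all }\sigma\ge4 .$$

**Proof:** We normalize the maximum on the right to $1$. The constants $S\ge7$ and $A_0\ge54$ are chosen at the end, and $C,c$ do not depend on them.

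*Step 1: An exponential sum.* Choose $R$ such that $\sum_{|x|>R}\omega(x)\le e^{-A_0\sigma}$ for every choice of the coordinates. The convex hull of the finitely many $x\succ0$ with $|x|\le R$ does not contain $0$, since otherwise a nonempty sum of positive elements would vanish. So there is a unit vector $n$ such that $y(x):=\langle n,x\rangle$ is positive at these points. After a small perturbation of $n$, the function $y$ has no zero on $\mathbb Z^2\setminus\{0\}$. We use these coordinates and set
$$F(\zeta):=\sum_{|x|\le R}f(x)\omega(x)e^{-\zeta y(x)} .$$
Then $|F|\le C\sigma$ for $\operatorname{Re}\zeta\ge0$.

*Step 2: Counting pixels.* Let $\ell:=S/r$. Choose $u\in\mathbb Z^2\setminus\{0\}$ with $|s(u)|\le\ell$ for which $\gamma:=|y(u)|$ is minimal. Then $u$ is primitive, and $0<\gamma\le1/\ell$ by Minkowski's convex body theorem. Put
$$V:=|s(u)|\in[1/2,\ell],\qquad\rho:=V/\ell\le1 .$$

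We cut the plane into the strips $m\ell\le\pm s\le(m+1)\ell$, $m\ge0$. On such a strip, $\omega\le C(1+mS)^{-2}$, and the $y$-coordinates of distinct pixels differ by at least $\gamma$. The two strips with $m=0$ contain the origin. Summing geometric series, we obtain
$$|F(\zeta)|\le C\Big(1+\frac1{\gamma\operatorname{Re}\zeta}\Big), \tag{7}$$
$$|F(\zeta)-f(0)|\le C(e^{-S}+S^{-2})\qquad\text{if }\gamma\operatorname{Re}\zeta\ge S. \tag{8}$$

Next consider a box with side lengths $\ell$ in $s$ and $1/V$ in $y$. On it, the integer $\det(u,x)$ varies by at most $1+\gamma\ell\le2$. Pixels with the same determinant differ by multiples of $u$. So the box contains at most $3(1+\ell/V)\le6/\rho$ pixels, and
$$|F(\zeta)|\le\frac C\rho\Big(1+\frac V{\operatorname{Re}\zeta}\Big). \tag{9}$$

*Step 3: Small values.* Rotating $u$ by a right angle gives $u^\perp\in\mathbb Z^2$ with $y(u^\perp)=V$ and $|s(u^\perp)|=\gamma$. Let $j$ be an integer with $|j|\le1/(\gamma\ell)$, and let $|\eta-2\pi jV|\le r$. Then
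$$|\eta n-2\pi ju^\perp|\le r+2\pi/\ell\le2r .$$
Lemma 4.2 and the choice of $R$ give $|F(i\eta)|\le Ce^{(25-A_0)\sigma}$. Since $A_0\ge54$, (6) implies for these $j$ that
$$|F(\zeta)|\le Ce^{-A_0\sigma/4}\qquad\text{if }\operatorname{Re}\zeta\ge0,\ |\zeta-2\pi ijV|\le r. \tag{10}$$

*Step 4: Combining the half-discs.* For $\operatorname{Re}\zeta\ge0$ let
$$\kappa(\zeta):=\tfrac12(1-e^{-\zeta/V}),\qquad\Gamma(\zeta):=\kappa(\zeta)^2F\big(\zeta+V\kappa(\zeta)\big).$$
Again $|\kappa|\le1$ and $\operatorname{Re}\kappa\ge|\kappa|^2$. Hence $\Gamma$ satisfies the bound (7), and (9) gives $|\Gamma|\le C/\rho$. Let
$$E:=\bigcup_{|j|\le1/(\gamma\ell)}\big[2\pi jV-\tfrac r2,\ 2\pi jV+\tfrac r2\big].$$
On $iE$ we have $|V\kappa|\le r/4$, so $|\Gamma|\le Ce^{-A_0\sigma/4}$ there by (10).

The intervals of $E$ are disjoint and have total length at least $r/(\gamma\ell)=1/(S\gamma\sigma)$. Since $\rho/\gamma\ge V\ge r$, they lie in $[-7\rho/\gamma,7\rho/\gamma]$. For $|\gamma\zeta-\rho|\le\rho/2$ it follows that $\mu(\zeta,E)\ge c/(S\sigma\rho)$. For these $\zeta$, (6) yields
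$$|\Gamma(\zeta)|\le\frac C\rho\,e^{-cA_0/(S\rho)}\le Ce^{-M/\rho},\qquad M:=\frac{cA_0}S-1 .$$

*Step 5: Conclusion.* Let $A_0$ be so large that $M\ge0$. Lemma 4.3, applied to $\Gamma(\zeta/\gamma)/C$, gives $|\Gamma(S/\gamma)|\le Ce^{-M/(8S)}$. Since $\gamma V\le1$, we have $\kappa(S/\gamma)\ge1/4$. Together with (8), this shows that
$$|f(0)|\le C\big(e^{-S}+S^{-2}+e^{-M/(8S)}\big).$$
The right-hand side is at most $1/2$ if first $S$ and then $A_0$ is chosen large enough. $\square$

**Proposition 4.5. (Uniqueness)**
*Let $f$ be an array with $\liminf_{\sigma\to\infty}e^{A_0\sigma}\|g_\sigma*f\|_\infty=0$.*

i) *If $f$ vanishes on $\{x\prec0\}$ for some order, then $f(0)=0$.*

ii) *If $f$ is invariant under translation by a primitive vector $u$ and vanishes on a half-plane, then $f=0$.*

**Proof:** i) Fix $\sigma\ge4$. In $\ell^1(\{x\succeq0\})$ consider the convex set of restrictions of the masks $p+g_\sigma*q$, where $p,q$ are real and $\|p\|_1+e^{-A_0\sigma}\|q\|_1\le1/2$. Its support function is the right-hand side in Theorem 4.4. By the Hahn–Banach theorem, $\mathbf 1_0$ lies in its closure. Absorbing the approximation error into $p$, we find a mask $k=p+g_\sigma*q$ with
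$$k=\mathbf 1_0\ \text{ on }\{x\succeq0\},\qquad\|p\|_1\le\tfrac34,\qquad\|q\|_1\le e^{A_0\sigma}.$$
The array $f'(x):=\sum_zk(z)f(x+z)$ vanishes on $\{x\prec0\}$ and has $f'(0)=f(0)$. If $f\neq0$, a suitable choice of $\sigma$ gives
$$\|f'\|_\infty\le\tfrac34\|f\|_\infty+e^{A_0\sigma}\|g_\sigma*f\|_\infty\le\tfrac45\|f\|_\infty .$$
Since $k$ is summable, $f'$ satisfies the hypothesis again. Iteration shows that $f(0)=0$.

ii) The claim is clear unless the half-plane is parallel to $u$. So we may assume that $\|f\|_\infty\le1$, that $f$ has the value $f_j$ on the row $y=j/|u|$, and that $f_j=0$ for $j<0$.

Let $\sigma\to\infty$ along a sequence with $\|g_\sigma*f\|_\infty\le e^{-A_0\sigma}$, and define $F$ as above, but without truncation. As in (10), $|F(\zeta)|\le Ce^{-\sigma}$ for $|\zeta|\le r$, $\operatorname{Re}\zeta\ge0$. Once $r|u|<2\pi$, Poisson summation along the rows gives
$$F=\frac{\int\psi}{r|u|}\,\Phi,\qquad\Phi(\zeta):=\sum_{j\ge0}f_j\,\psi(rj/|u|)\,e^{-\zeta j/|u|}.$$
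After division by a constant depending only on $u$, Lemma 4.3 applies to $\Phi$ with $\rho=r/2$ and $M=\sqrt\sigma/2$. In the limit, $\sum_jf_je^{-Sj/|u|}=0$ for all $S\ge3$. Thus all $f_j$ vanish. $\square$

### 4.2 Multiple Tilings

Let $A:=A_0+1$ and fix a sequence $\sigma_k\to\infty$. We denote by $\mathcal B(R)$ the set of arrays $f$ with
$$\|f\|_\infty\le R,\qquad\|g_{\sigma_k}*f\|_\infty\le Re^{-A\sigma_k}\quad\text{for all }k .$$
This set is convex, translation-invariant and compact under pointwise convergence. Proposition 4.5 applies to all its elements.

We write $T_vf:=f(\cdot+v)$ and $\Delta_v:=T_v-I$. For a primitive vector $u$, the *rows* parallel to $u$ are the level sets of $\det(u,\cdot)$. An array is *doubly periodic* if it has two linearly independent periods. For an array $f$ and an integer $q\ge1$ we have
$$\Delta_vf\text{ has period }qv\quad\Longrightarrow\quad f\text{ has period }qv. \tag{11}$$
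Indeed, $\Delta_{qv}f$ then has period $qv$, so $f$ is affine and bounded on each progression $x+\mathbb Zqv$. The same argument applies to a single row.

**Lemma 4.6. (Arrays vanishing on a half-plane)**
*Let $R>0$.*

i) *If a nonzero integer array in $\mathcal B(R)$ vanishes on a half-plane, then its boundary is parallel to a nonzero integer vector.*

ii) *For each primitive $u$ there is an integer $q(u,R)\ge1$ such that every integer array in $\mathcal B(R)$ which vanishes on a half-plane parallel to $u$ has period $q(u,R)\,u$.*

iii) *There are only finitely many primitive $u$ for which some $f\in\mathcal B(R)$ vanishes on $\{\det(u,x)<0\}$ and has $|f(0)|\ge1$.*

**Proof:** i) Otherwise, a normal $n$ of the half-plane defines an order by the sign of $\langle n,x\rangle$, and $\langle n,\cdot\rangle$ is bounded below on the support of the array $f$. Choose points $x_j$ in the support which approach the infimum. A limit point of $T_{x_j}f$ vanishes on $\{x\prec0\}$ and has modulus at least $1$ at $0$. This contradicts Proposition 4.5 i).

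ii) It suffices to treat one side, since we can take a common multiple for $u$ and $-u$. Let $Y$ be the set of sequences $(f(ju))_{j\in\mathbb Z}$, where $f\in\mathcal B(2R)$ is an integer array vanishing on $\{\det(u,x)<0\}$. This set is compact and shift-invariant.

Order the pixels first by $\det(u,x)$ and then along $u$. By Proposition 4.5 i), two elements of $Y$ which agree for $j<0$ agree at $j=0$. By compactness, agreement on $\{-N,\dots,-1\}$ suffices for some $N$. So the successive blocks of length $N$ of an element of $Y$ form a two-sided orbit of one fixed map on a finite set. Such orbits are periodic, and the elements of $Y$ have a common period $q$.

Now let $f\in\mathcal B(R)$ be as in the assertion. If $\Delta_{qu}f\ne0$, then a translate of its first nonzero row belongs to $Y$ and has period $q$. By (11), applied with $v=qu$, this row vanishes, a contradiction.

iii) Suppose that there are infinitely many distinct such vectors $u_j$, with arrays $f_j$. Pass to a subsequence along which $f_j$ converges and the sign of $\det(u_j,x)$ is eventually constant for every $x$. For $x\ne0$ this sign is nonzero, so the signs define an order. The limit of the $f_j$ contradicts Proposition 4.5 i). $\square$

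The following compactness argument is due to Boyle and Lind [3].

**Lemma 4.7. (Finding a half-plane)**
*Let $a$ be an integer array which differs from an element of $\mathcal B(R)$ by a constant. Let $P$ be a finite integer combination of translations. If $Pa$ is not doubly periodic, then there is an integer array $d\in\mathcal B(2R)$ such that $Pd(0)\ne0$ and $Pd$ vanishes on a half-plane $\{\langle n,x\rangle<0\}$. The array $d$ is a limit of differences of translates of $a$.*

**Proof:** The array $Pa$ has finitely many values and infinitely many distinct translates. So, for each $j$, two distinct translates agree on the disc of radius $j$. Let $d_j$ be the difference of the corresponding translates of $a$, and let $x_j$ be a point of minimal norm with $Pd_j(x_j)\ne0$. Along a subsequence, $T_{x_j}d_j\to d$ and $x_j/|x_j|\to n$. Then $Pd(0)\neq0$ by integrality. If $\langle n,x\rangle<0$, then $|x_j+x|<|x_j|$ for large $j$, so $Pd(x)=0$. $\square$

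We now remove the exceptional directions by a product of difference operators, a device used in [12] for patterns of low complexity. Such a product increases $R$, so we have to show that it creates no new exceptional direction.

**Proof of Theorem 4.1:** Suppose that a) fails. Then the sequence $\sigma_k$ can be chosen such that $b-w\in\mathcal B(1)$. Let $\mathcal D$ be the finite set from Lemma 4.6 iii) for $R=4$, and let $N:=|\mathcal D|$. Let $q$ be a common multiple of the numbers $q(u,2^{N+1})$, $u\in\mathcal D$, and put
$$P:=\prod_{u\in\mathcal D}\Delta_{qu}.$$

*Step 1: $Pb$ is doubly periodic.* Otherwise, Lemma 4.7 provides $d\in\mathcal B(2)$ such that the integer array $f:=Pd\in\mathcal B(2^{N+1})$ is nonzero and vanishes on a half-plane. By Lemma 4.6 i), this half-plane is $\{\det(v,x)<0\}$ with $v$ primitive.

*Case 1: $v$ is parallel to some $u\in\mathcal D$.* Then $f$ has period $qu$ by Lemma 4.6 ii). It also has the form $\Delta_{qu}d'$ with an array $d'$. Thus $f=0$ by (11), a contradiction.

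*Case 2: $v$ is parallel to no element of $\mathcal D$.* By Lemma 4.6 ii), $f$ has a period $pv$. Let $\bar d$ be a limit point of the averages $\frac1m\sum_{j<m}T_{jpv}d$. Then $\bar d\in\mathcal B(2)$ has period $pv$, and $P\bar d=f$.

The lattices $\mathbb Zqu+\mathbb Zpv$, $u\in\mathcal D$, have finite index in $\mathbb Z^2$. So they contain a common vector $t$ with $\det(v,t)<0$. On arrays of period $pv$, each $\Delta_{qu}$ divides $\Delta_t$. Hence $\Delta_t^N\bar d$ is a finite combination of translates of $f$, and it vanishes on a half-plane $\{\det(v,x)<-m_0\}$. For $x$ in this half-plane, $j\mapsto\bar d(x+jt)$, $j\ge0$, is a bounded polynomial and therefore constant.

Consequently, $d_0:=\lim_{j\to\infty}T_{jt}\bar d$ exists, lies in $\mathcal B(2)$ and agrees with $\bar d$ on that half-plane. Moreover, $Pd_0=\lim_jT_{jt}f=0$. So $d_1:=\bar d-d_0\in\mathcal B(4)$ vanishes on the half-plane and satisfies $Pd_1=f$.

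Since no $u\in\mathcal D$ is parallel to $v$, applying $\Delta_{qu}$ changes the first nonzero row of such an array only by a translation and a sign. Thus the first nonzero row of $d_1$ is integer-valued. A translate of $d_1$ now shows that $v\in\mathcal D$, a contradiction.

*Step 2: Removing one difference.* Let $a$ be an integer array which differs from an element of some $\mathcal B(R)$ by a constant. We claim that $a$ is doubly periodic if $\Delta_ua$ is doubly periodic for a primitive $u$.

By (11), $a$ has a period parallel to $u$. Let $t$ be a period of $\Delta_ua$ which is not parallel to $u$. Then $\Delta_ta$ is invariant under $T_u$. If it were not doubly periodic, Lemma 4.7 with the identity operator would give a nonzero $T_u$-invariant array in some $\mathcal B(R')$ which vanishes on a half-plane. This is excluded by Proposition 4.5 ii). So $\Delta_ta$ has a multiple of $t$ as a period. By (11), so does $a$, which proves the claim.

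*Step 3: The tile.* We have
$$P=Q\prod_{u\in\mathcal D}\Delta_u,\qquad Q:=\prod_{u\in\mathcal D}\big(I+T_u+\dots+T_u^{q-1}\big).$$
By Step 1 and $N$ applications of Step 2, $Qb$ is doubly periodic. Summing its translates over a period square gives a constant. Hence $\tau*b$ is constant for a finitely supported mask $\tau\ne0$ with nonnegative integer values. The constant array $\tau*(b-w)$ lies in some $\mathcal B(R)$, so it is zero. This proves b).

*Step 4: Consequences of b).* The left-hand side of (5) is an integer, so $w$ is rational. Since $\hat\tau(0)>0$, there is a smooth function $\chi_0$ on $\mathbb T^2$ which equals $1$ near $0$ and whose support contains no zero of $\hat\tau$. The mask with Fourier series $\chi_0\hat g_\sigma$ is the convolution of $\tau$ with a mask, and therefore annihilates $b-w$. By (1) and (2),
$$\mathrm{MAX}(\sigma)\le C\|(1-\chi_0)\hat g_\sigma\|_{C^2}=\mathcal O(e^{-c\sigma^2}).$$
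In particular, a) and b) exclude each other. $\square$

## 5 Examples

**First example.** Let $L(\sigma)=\sigma/(\log\sigma)^\beta$ for large $\sigma$. Then $I(L)<\infty$ if and only if $\beta>1/2$, and constant factors in $L$ do not matter. For $\beta>1/2$, every image with values in $[\delta,1-\delta]$ therefore has a halftone whose PSNR is at least $\sigma/(\log\sigma)^\beta$ for all large $\sigma$. For $\beta\le1/2$ this fails almost surely for a constant image perturbed by independent uniform noise, however weak.

**Second example.** The order $\sigma$ in Theorem 4.1 a) is optimal. Let $0\le\varphi(\sigma)=o(\sigma)$. Choose $\sigma_k\uparrow\infty$ such that $\lambda_k:=\varphi(\sigma_k)+k\le2^{-k}\sigma_k$. Put $L(\sigma):=\max\{\lambda_k:\sigma_k\le\sigma\}$, with $L:=0$ below $\sigma_1$. Then
$$I(L)\le\sum_k\frac{\lambda_k^2}{2\sigma_k^2}<\infty .$$
By Theorem 3.1, every irrational $w\in(0,1)$ has a halftone with $\mathrm{MAX}(\sigma_k)<e^{-\varphi(\sigma_k)}$ for all large $k$. This halftone is not a multiple tiling of density $w$.

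**Third example.** Let $b(i,j)=\frac12(1+(-1)^i\epsilon_j)$ with arbitrary signs $\epsilon_j$. Then (5) holds for $w=1/2$ and a horizontal domino $\tau$. So case b) cannot be strengthened to double periodicity. Changing one pixel destroys (5) for every $\tau$ but does not affect $\mathrm{RMS}$. Hence Theorem 4.1 is false if $\mathrm{MAX}$ is replaced by $\mathrm{RMS}$.

The pixel grid is essential as well. If the dots may be placed freely, as in stippling, then any lattice of density $w>0$ has error $\mathcal O(e^{-c\sigma^2})$ by Poisson summation, whether or not $w$ is rational.

**Remark 5.1. (Finite frames)** Let $w$ and $b$ be defined on $G_n$ and extended by zero.

i) Under the assumptions of Theorem 3.1 i) on $G_n$, let $b$ be the output of the algorithm. Then $w-b-H*v$ is bounded by $3/2$ and vanishes on $G_n$. At a pixel with distance $D$ from the complement of $G_n$, the blurred error is therefore at most
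$$C\big(e^{-L(\sigma)}+e^{-D^2/(4\sigma^2)}\big)$$
for all $\sigma\ge1$, with $C$ independent of $n$.

ii) For every image on $G_n$ and every $\sigma\ge4$, at most one halftone on $G_n$ has $\mathrm{MAX}(\sigma)<e^{-A_0\sigma}$. Indeed, Theorem 4.4, applied at the first pixel where two halftones differ, gives $\|g_\sigma*(b-b')\|_\infty\ge2e^{-A_0\sigma}$.

## 6 Conclusions

For images on $\mathbb Z^2$ with values in $[\delta,1-\delta]$, the integral test describes how far the PSNR curves used in [19] can be raised asymptotically in the worst case. For constant images, a halftone which is not a multiple tiling has maximum error at least $e^{-A\sigma}$ for all large $\sigma$.

Several questions remain open. We do not know whether the integral test is also necessary for constant irrational images. For the maximum error, this concerns curves of size between $\sigma/\sqrt{\log\sigma}$ and $A\sigma$. We have not determined the optimal decay of $\mathrm{RMS}$ for constant images, nor the decay achieved by the minimizers of the functional in [19]. Finally, our constants are not optimized, and we make no claim about visual quality at small $\sigma$.
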